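# HOW SLOW RELAXATION CAN BE FOR THE DISCRETE PLATEAU PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Schechter [1] proved that a forward difference Plateau problem can be solved by relaxing one node at a time, in any order which uses each node infinitely often. He gave no estimate of the work. For Laplace's equation with mesh width $h$, about $h^{-2}$ sweeps reduce the error by a fixed factor, and one may ask whether his theorem can be improved to such a statement.

We show that it cannot. Over all domains in the unit square and all data and guesses bounded by $1$, the number of sweeps needed to halve the error in area is in the worst case of exact order $h^{-4}$. The lower bound says that $ch^{-6}$ single steps are needed however the nodes are chosen. It comes from an explicit example on a punctured square, with domain and data depending on $h$. One fixed domain with fixed Hölder continuous data gives any exponent less than $4$, for the maximum error on dyadic meshes. On the full square with Scherk's data $\pm4\log(1/h)$, we find a guess which requires $h^{-3}$ sweeps, up to a logarithmic factor.

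We also determine how far the parameter of Schechter's approximate relaxation may be increased. For a guess of area $G_0$ he allows $\omega<2h^6/G_0^3$. We show that $\omega\le h^4/(16G_0^2)$ suffices, and that for guesses of area at most $G_0$, with $G_0\ge2$, only the constant can be improved.

Asymptotic rates for nonlinear relaxation were obtained through linearization by Ortega and Rockoff [2]. Concus [3] computed minimal surfaces by overrelaxation, and Brewster and Kannan [4] choose the parameter during the computation. General estimates for coordinate descent, such as [5], use a lower bound for the Hessian. The usual bound is here of order $h^5$, and leads at best to $h^{-5}$ sweeps. The slow examples of Sun and Ye [6] are dense quadratic problems relaxed in cyclic order. We know of no earlier lower bound for the Plateau problem beyond the order $h^{-2}$.

**2. Definitions.** We use the scheme of [1, §§7, 8]. Let $\Omega$ be a domain in the open unit square and let $h=1/m$, where $m\ge24$ is an integer. A lattice node is *interior* if it lies in $\Omega$ and its four neighbors lie in $\bar\Omega$. The remaining neighbors of interior nodes are *boundary nodes*, where data $b$ are prescribed. A *cell* consists of a node, called its *apex*, and the right and upper neighbors of that node, provided all three are interior or boundary nodes.

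For a lattice function $u$ put $U=u/h$. On each cell let $\nabla U$ be the pair of undivided differences of $U$ from the apex to the right and upper vertices. The area to be minimized is

$$G(u)=h^2E(U),\qquad E(U)=\sum_{\text{cells}}f(\nabla U),\qquad f(\xi)=(1+|\xi|^2)^{1/2}.$$

As a function of the interior values, $E$ is strictly convex with bounded sublevel sets [1]. Let $U^*$ be its minimizer. We call $\mathcal E(U)=E(U)-E(U^*)$ the *excess*, and write $r_i=\partial E/\partial U_i$ and $a_{ii}=\partial^2E/\partial U_i^2$.

An *exact step* at the node $i$ minimizes $E$ with respect to $U_i$. An *approximate step* adds $-\omega r_i/a_{ii}$ to $U_i$. A *sweep* consists of one step at every interior node, in an order which may change from sweep to sweep. It has fewer than $m^2$ steps.

When $|b|\le M$ we put $S=M/h$. The box $|U_i|\le S$ contains $U^*$ and is preserved by exact steps [1, §8]. The letters $c,C$ denote positive absolute constants.

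Let $z(\xi)=\xi/f(\xi)$ and let $\nu(\xi)$ be the unit vector $(\xi,1)/f(\xi)$. Differentiation gives

$$\zeta^Tf''(\xi)\zeta=\frac{|\zeta|^2+(\xi_1\zeta_2-\xi_2\zeta_1)^2}{f(\xi)^3}.\tag{2.1}$$

An interior node is the apex of one cell and lies in at most two others. If $\phi_i$ is the least value of $f(\nabla U)$ on these cells, then

$$|r_i|\le4,\qquad \phi_i^{-3}\le a_{ii}\le4/\phi_i\le4.\tag{2.2}$$

The remainder $B(\xi',\xi)=f(\xi')-f(\xi)-z(\xi)\cdot(\xi'-\xi)$ equals $f(\xi')(1-\nu(\xi)\cdot\nu(\xi'))$. Since $|\nu-\nu'|\ge|\nu\times\nu'|$ for unit vectors,

$$B(\xi',\xi)=\tfrac12f(\xi')\,|\nu(\xi')-\nu(\xi)|^2\ge\frac{|\xi'-\xi|^2}{2f(\xi)^2f(\xi')}.\tag{2.3}$$

Suppose that a step from $U$ to $U'$ moves $U_i$ toward the exact minimizing value without passing it, and lowers $E$ by $\Delta$. Then

$$\sum_{\text{cells}}B(\nabla U,\nabla U')=\Delta-r_i(U')(U_i-U_i')\le\Delta.\tag{2.4}$$

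In particular such a step changes $\nu$ on any cell by at most $\sqrt{2\Delta}$.

**3. An upper bound.** Put

$$\Lambda=m^2+mS^3=h^{-2}+M^3h^{-4}.$$

THEOREM 3.1. *If $|b|\le M$ and $U$ lies in the box, then $\sum_i(U_i-U_i^*)^2\le C\Lambda\,\mathcal E(U)$.*

**Proof.** Let $w=U-U^*$, which vanishes at the boundary nodes. On a given cell let $w_0$ be the value of $w$ at the apex and $\bar w$ the largest value of $|w|$ at the vertices. Write $f=f(\nabla U^*)$ and $\tilde f=f(\nabla U)$, and set $T=\sum\bar w|\nabla w|$.

We have $|\nabla(w^2)|\le2\bar w|\nabla w|$. Summing differences of $w^2$ from each interior node to the first boundary node on its right, we get

$$\sum_iw_i^2\le2mT.\tag{3.1}$$

As in the usual area estimate for minimal graphs, we now test the equation $r(U^*)=0$ with $w^2U^*$. Along an edge from the apex to a vertex $P$, the difference of $w^2U^*$ is $w_0^2\,\delta U^*+U^*(P)\,\delta(w^2)$. Hence

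$$\sum w_0^2|\nabla U^*|^2/f\le S\sum|\nabla(w^2)|\le2ST.$$

Since $|\nabla U^*|^2\le8S^2$, we have $f^3\le2+16S^2|\nabla U^*|^2/f$. Therefore

$$\sum w_0^2f^3\le(4m+32S^3)T.$$

Next, $\bar w^2\le w_0^2+2\bar w|\nabla w|$ and $\tilde f\le f+|\nabla w|$, while $\bar w\le2S$ and $f\le F=(1+8S^2)^{1/2}$. It follows that

$$\sum\bar w^2f^2\tilde f\le\sum w_0^2f^3+2F^3T+2SF^2T\le C(m+S^3)T.$$

Finally $\mathcal E(U)=\sum B(\nabla U,\nabla U^*)$, so (2.3) and Schwarz's inequality give

$$T^2\le\sum\frac{|\nabla w|^2}{f^2\tilde f}\;\sum\bar w^2f^2\tilde f\le C(m+S^3)\,T\,\mathcal E(U).$$

With (3.1) this proves the theorem.

For $0<\theta\le1$, call a step at $i$ a *$\theta$-step* if it moves $U_i$ toward the exact minimizing value, does not pass it, and lowers $E$ by at least $\theta r_i^2/8$. Such steps preserve the box. By (2.2) an exact step is a $1$-step.

THEOREM 3.2. *If the data and the guess are bounded by $M$, every sweep of $\theta$-steps multiplies the excess by at most $1-c\theta/\Lambda$.*

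**Proof.** Let the sweep begin at $U$, and let the step at $i$ lower $E$ by $\Delta_i$. Before that step, $r_i$ is altered only by steps at the nodes $j$ which share a cell with $i$. There are at most six of these, and (2.4) gives

$$|r_i(U)|\le(8\Delta_i/\theta)^{1/2}+2\sum_j\Delta_j^{1/2}.$$

Thus $|r(U)|^2\le C\theta^{-1}\sum\Delta_i$. By convexity $\mathcal E(U)\le|r(U)|\,|U-U^*|$, so Theorem 3.1 yields $\mathcal E(U)\le C\Lambda|r(U)|^2$. Hence $\sum\Delta_i\ge c\theta\,\mathcal E(U)/\Lambda$.

**4. Example of a floating solution.** A minimal graph which is vertical along its whole boundary can be raised without changing the total area of the graph and its vertical walls. This is familiar from the work of Jenkins and Serrin [7] and from Santi's example of nonuniqueness [8], and it suggests what follows. On the lattice there is an obstacle. By (2.1), a steep cell resists a displacement $W$ with stiffness of order $1/f$ if $\nabla W$ makes a fixed angle with $\nabla U^*$, and with stiffness $1/f^3$ if the two are parallel. We shall make them parallel on every steep cell.

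Take a lattice node as origin, and give the node $(i,j)$ the coordinates $s=i+j$, $d=j-i$. Thus $s$ and $d$ always have the same parity. The cell with apex $(s,d)$ has right vertex $(s+1,d-1)$ and upper vertex $(s+1,d+1)$.

Let $H>0$, and let $L\ge6$ with $L\equiv2\pmod4$. For odd $d$ put $\epsilon(d)=(-1)^{(d-1)/2}$. The reflection $d\mapsto L-d$ takes cells to cells, and the two tables below are to be completed by this reflection.

| kind | nodes | $U^*$ | $W$ |
|---|---|---|---|
| deck | $0\le s\le L,\ 1\le d\le L-1$ | $0$ | $1$ |
| upper levers | $(L+1,d),\ d=3,7,\dots,L-3$ | $H$ | $2$ |
| lower lever | $(-1,1)$ | $H$ | $1/2$ |
| pins | $(s,0),\ s=0,2,\dots,L$ | $2H(-1)^{s/2}$ | $0$ |
| pins | $(s+1,-1),\ s=0,2,\dots,L-2$ | $2H(-1)^{s/2}$ | $0$ |
| pins | $(L+1,d),\ d=1,5,\dots,L-1$ | $-H$ | $0$ |
| pins | $(L+2,d),\ d=2,4,\dots,L-2$ | $2H$ | $0$ |
| pins | $(-1,d),\ d=3,5,\dots,L-3$ | $\epsilon(d)H$ | $0$ |
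| pins | $(-2,0),\ (-1,-1)$ | $3H$ | $0$ |
| pin | $(-2,2)$ | $-H$ | $0$ |

Suppose that these nodes and their neighbors lie in the open unit square. Let $\Omega$ be that square with the pins removed. Every pin has a neighbor which is not a pin, so the pins are boundary nodes. We prescribe $b=hU^*$ at the pins and $b=0$ on the sides of the square.

Denote the deck by $D$. It has $L^2/2-1$ nodes. The cells whose apex satisfies $0\le s\le L-1$, $2\le d\le L-2$ lie wholly in $D$. We call them *flat*, and note that every node of $D$ lies in a flat cell. The other cells which contain a deck node or a lever number at most $4L$, and are as follows.

| apex | $\nabla U^*$ | $\nabla W$ |
|---|---|---|
| $(s,1),\ s=1,3,\dots,L-1$ | $(-1)^{(s+1)/2}(2H,0)$ | $(-1,0)$ |
| $(s,0),\ s=0,2,\dots,L-2$ | $(-1)^{s/2}(0,-2H)$ | $(0,1)$ |
| $(L,d),\ d=2,4,\dots,L-2$ | $\epsilon(d-1)(-H,H)$ | $\epsilon(d-1)(-1,1)$ |
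| upper levers | $(H,H)$ | $(-2,-2)$ |
| $(-1,d),\ d=3,5,\dots,L-3$ | $-\epsilon(d)(H,H)$ | $(1,1)$ |
| $(-1,1)$ | $(H,-H)$ | $(-1/2,1/2)$ |
| $(-2,0)$ | $(0,-2H)$ | $(0,1/2)$ |
| $(-2,2)$ | $(2H,0)$ | $(1/2,0)$ |

All vertices of these cells appear in the first table. The remaining interior nodes therefore form a separate minimum problem. On them we let $U^*$ be the solution of that problem and put $W=0$.

LEMMA 4.1. *The function $U^*$ so defined minimizes $E$, and*

$$\mathcal E(U^*+tW)\le128\,Lt^2/H^3,\qquad|t|\le H/4.\tag{4.1}$$

**Proof.** Let $(z_1,z_2)(s,d)$ be the value of $z(\nabla U^*)$ on the cell with apex $(s,d)$. The residual at $(s,d)$ is

$$-(z_1+z_2)(s,d)+z_1(s-1,d+1)+z_2(s-1,d-1).$$

Put $\alpha=H(1+2H^2)^{-1/2}$ and $\beta=2H(1+4H^2)^{-1/2}$. By the second table, the three terms are

- $\mp\beta,\ 0,\ \pm\beta$ at a deck node $(s,1)$;
- $0,\ \pm\alpha,\ \mp\alpha$ at a deck node $(0,d)$;
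- $-2\alpha,\ \alpha,\ \alpha$ at an upper lever;
- $0,\ \beta,\ -\beta$ at the lower lever.

Apart from the reflections of these, all three terms vanish at every other deck node. Thus $r(U^*)=0$.

In each row of the second table $\nabla W$ is parallel to $\nabla U^*$, with $|\nabla U^*|\ge H$, $|\nabla W|^2\le8$ and $|\nabla W|\le2|\nabla U^*|/H$. For $|t|\le H/4$ we therefore have $|\nabla(U^*+tW)|\ge H/2$. By (2.1), each of these cells contributes at most $64/H^3$ to the second derivative of $E(U^*+tW)$. On all other cells $\nabla W=0$, and (4.1) follows.

**5. The lower bound.** Raising the deck stores very little area, while every step on the deck uses up area in proportion to the square of its length.

LEMMA 5.1. *In the example of §4 let $0<t\le H/4$ and $128Lt^2/H^3\le6$. After any $N\le cL^3H^3$ exact steps from $U^0=U^*+tW$, the mean of $U-U^*$ over the deck is at least $t/2$.*

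**Proof.** The excess never exceeds $6$. A flat cell contributes $B(\nabla U,0)=f(\nabla U)-1$ to it, so $f(\nabla U)\le7$ on flat cells at all times. By (2.3) and (2.4), a step which moves a deck node by $\delta$ lowers $E$ by at least $\delta^2/686$. Summing over the steps taken on the deck, we get

$$\sum|\delta|\le\bigl(686\,N\,\mathcal E(U^0)\bigr)^{1/2}\le Ct\,(NL/H^3)^{1/2}.$$

For $N\le cL^3H^3$ this is at most $|D|t/2$, which proves the lemma.

Let $N(h,M)$ be the least integer with the following property: for every domain in the unit square, and all data and guesses bounded by $M$, *some* sequence of at most $N(h,M)$ exact steps halves the excess. The sequence may be chosen with full knowledge of the solution.

THEOREM 5.2. *For $M\ge h^{2/3}$,*

$$cM^3h^{-6}\le N(h,M)\le CM^3h^{-6},$$

*and any succession of sweeps achieves the upper bound. If $M\ge1$, there are a domain, data and a guess, the last two bounded by $M$, for which $\max|u-u^*|\ge M/24$ during the first $cM^3h^{-6}$ exact steps, in whatever order they are taken.*

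**Proof.** The hypothesis says that $S^3\ge m$, so $\Lambda\le2mS^3$. The upper bound follows from Theorem 3.2.

For the lower bound, place the origin of §4 at a node nearest the center of the square. Take $H=S/3$, and let $L$ be the largest admissible integer not exceeding $m/4$. Then $L\ge m/10$, the data are bounded by $M$, and $U^0$ lies in the box. Choose $t$ as in Lemma 5.1. For $N\le cm^3S^3=cM^3h^{-6}$, that lemma, Theorem 3.1 and (4.1) give

$$\mathcal E(U^N)\ge\frac{c|D|t^2}{mS^3}\ge c_1\,\mathcal E(U^0),\tag{5.1}$$

where $c_1>0$ is absolute. Fix an integer $k$ with $2^{-k}<c_1$. Since the box is preserved, some sequence of at most $kN(h,M)$ steps multiplies the excess by at most $2^{-k}$. Hence $kN(h,M)>cM^3h^{-6}$.

If $M\ge1$ we may take $t=H/4$, since then $128Lt^2/H^3\le6/M$. The mean error of $u$ on the deck remains at least $ht/2=M/24$.

**6. Remarks.** 1. For $M\le h^{2/3}$, Theorem 3.2 gives the same order $h^{-2}$ as for Laplace's equation. Thus $h^{2/3}$ is the size of data at which the worst case begins to deteriorate.

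2. The domain and data can be made independent of the mesh. Fix $0<\lambda<2/3$. For each large $k$, place a copy of the example in the square $(1/(k+1),1/k)^2$, with mesh $h_k=2^{-k}$, with $L$ of order $2^k/k^2$, and with $3H=h_k^{\lambda-1}$. Let $\Omega$ be the open unit square less the pins of all the copies. These accumulate only at a corner, so $\Omega$ is a domain.

About each pin of the $k$th copy erect a cone of radius $h_k/2$ whose height is the prescribed value, and let $b$ be the sum of these cones. Their bases do not overlap, their heights are at most $h_k^\lambda$ in absolute value, and their slopes are at most $2h_k^{\lambda-1}$. Hence $b$ is Hölder continuous with exponent $\lambda$ on the closed square.

On the mesh $h=h_k$, the deck and levers of the $k$th copy are uncoupled from all other unknowns, so Lemma 5.1 applies. At least $ch^{3\lambda-4}/\log^6(1/h)$ sweeps are needed to bring the maximum error of its guess below a quarter of the initial value. The exponent $4-3\lambda$ exceeds $2$, and tends to $4$ as $\lambda\to0$.

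**7. Approximate relaxation.** We now let the $p$th step be an approximate step with parameter $\omega_p$.

THEOREM 7.1. (a) *Suppose that every interior node is used infinitely often and that $\inf\omega_p>0$. The process converges to the solution if*

$$\omega_p\le\frac{h^4}{16\,G(u^0)^2}\quad\text{for all }p.$$

*If the data and the guess are bounded by $M$, it also converges when all $\omega_p\le1/(16+128S^2)$. In either case the $p$th step is an $\omega_p$-step.*

(b) *There is a domain on which, with zero data, the following holds for every order of the steps. For each $\Gamma>1$, the process fails to converge to the solution from some guess with $G(u^0)\le\Gamma$ if all $\omega_p\ge32h^4/(\Gamma-1)^2$. It fails from some guess bounded by $M$ if all $\omega_p\ge2/(1+S^2)$.*

**Proof.** (a) Consider one step $\delta=-\omega r_i/a_{ii}$ with $\omega\le1/(16\phi_i^2)$. By (2.2), $|\delta|\le\omega\phi_i^3|r_i|\le\phi_i/4$. Throughout the step, therefore, $f\ge\phi_i/2$ on the cells containing $i$, and the second derivative of $E$ is at most $8/\phi_i$. The residual changes by at most

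$$8|\delta|/\phi_i\le8\omega\phi_i^2|r_i|\le|r_i|/2.$$

It thus keeps its sign, and $E$ falls by at least $|r_i\delta|/2\ge\omega r_i^2/8$. So the step is an $\omega$-step. We always have $\phi_i\le E(U)=G(u)/h^2$, and in the box $\phi_i^2\le1+8S^2$. By induction, either hypothesis makes every step an $\omega_p$-step.

The iterates therefore stay in a compact set, and both the relaxed residuals and the step lengths tend to zero. We conclude in the manner of [1, §3]. Suppose that $X$ is a limit point with $r(X)\ne0$, and let $J=\{i:r_i(X)=0\}$. For large $p$, only indices in $J$ are used while the iterate is in a small ball about $X$. Other indices are used infinitely often, so the sequence passes repeatedly from arbitrarily near $X$ to the boundary of the ball, changing only coordinates in $J$. In the limit we obtain $X'\ne X$ with $E(X')=E(X)$ and $r(X)\cdot(X'-X)=0$. This contradicts strict convexity.

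(b) This is the familiar overshoot of Newton's method. Remove from the square the six nodes which share a cell with a central node. Let $U$ equal $t$ at that node and $0$ elsewhere. The node is uncoupled from the other unknowns, and its part of $E$ is

$$\psi(t)=(1+2t^2)^{1/2}+2(1+t^2)^{1/2}.$$

Comparing term by term gives $\psi'(t)/(t\psi''(t))\ge1+t^2$. Hence $|t|$ never decreases if $\omega_p(1+t_0^2)\ge2$ for all $p$, where $t_0>0$ is its initial value. Since $G(u^0)\le1+4h^2t_0$, we take $t_0=(\Gamma-1)/(4h^2)$ for the first assertion and $t_0=S$ for the second.

THEOREM 7.2. *Let $M\ge h^{2/3}$ and $0<\omega_p\le\omega<2$, and put $\gamma=(2-\omega)/\omega$. In the example of Theorem 5.2, with $t>0$ sufficiently small, (5.1) holds after any $N\le c\gamma M^3h^{-6}$ approximate steps.*

**Proof.** Choose a ball about $U^*$ in which each $a_{ii}$ varies by a factor at most $1+\gamma/2$. Since $r(U^*)=0$, there is $0<\varepsilon\le6$ such that every step begun in the set $\mathcal E\le\varepsilon$ stays in this ball. By Taylor's formula, such a step $\delta$ lowers $E$ by at least

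$$a_{ii}\delta^2\Bigl(\frac1{\omega_p}-\frac{1+\gamma/2}{2}\Bigr)\ge\frac\gamma4\,a_{ii}\delta^2.$$

The set $\mathcal E\le\varepsilon$ is thus preserved, and in it $a_{ii}\ge7^{-3}$ on the deck. The proofs of Lemma 5.1 and of (5.1) now apply with $686$ replaced by $1372/\gamma$.

REMARK 3. Let $M\ge h^{2/3}$. A constant $\omega$ which gives convergence on all domains, for all data and guesses bounded by $M$, must be less than $2/(1+S^2)$. Then $\gamma>S^2$, and in the worst case $cM^5h^{-6}$ sweeps are needed to reduce the excess below $c_1$ times its initial value. By Theorem 3.2 this order is attained with $\omega=1/(16+128S^2)$.

REMARK 4. In the same example, even for guesses near the solution, cyclic overrelaxation with any constant $0<\omega<2$ needs $cM^{3/2}h^{-2}$ sweeps in the worst case to reduce the excess by a fixed factor. For $2-\omega\ge(mS^3)^{-1/2}$ this follows from Theorem 7.2. Otherwise we use Kahan's argument (see [9]). Each linearized step has determinant $1-\omega$, so the linearized sweep has spectral radius at least $\omega-1>1-(mS^3)^{-1/2}$.

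**8. Application to Scherk's problem.** A loss of nearly one power of $h$ occurs without punctures or oscillating data. Let $\Omega$ be the whole open unit square and let $M=4\log m$. Prescribe $b=M$ on the vertical sides and $b=-M$ on the horizontal sides. The corners are not boundary nodes.

THEOREM 8.1. *For all small $h$ there is a guess bounded by $M$ such that $\max|u-u^*|\ge M/4$ after each of the first $ch^{-3}/\log^4(1/h)$ sweeps of exact steps, whatever the order within each sweep.*

**Proof.** We first construct a guess with small residual. Number the nodes $(i,j)$, $0\le i,j\le m$, and put

$$x_i=\frac{\pi(i+1/2)}m-\frac\pi2,\qquad A_0=0,\qquad A_{i+1}=A_i+\tan x_i,\qquad Y_{ij}=A_i-A_j.$$

Then $-m\log m\le A_i\le0$, so $|Y|\le S/4$. Let $U^0=Y+S/2$ at the interior nodes. These values differ from $\pm S$ by at least $S/4\ge m$.

On a cell with apex $(i,j)$ and three interior vertices, $z(\nabla U^0)=\sigma(x_i,x_j)$, where

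$$\sigma(x,y)=z(\tan x,-\tan y)=\frac{(\sin x\cos y,\,-\cos x\sin y)}{(1-\sin^2x\sin^2y)^{1/2}}.$$

This is the flux of Scherk's minimal surface, so $\operatorname{div}\sigma=0$. Its second derivatives are $O(\rho^{-2})$, where $\rho$ is the distance to the nearest corner of $[-\pi/2,\pi/2]^2$. If all cells carried this flux, Taylor's formula would give a residual $O(k^{-2})$ at lattice distance $k$ from the nearest corner.

Consider a cell along the right side at distance $k\ge3$ from the nearest corner. Both $\nabla U^0$ and $(\tan x_{m-1},-\tan x_j)$ have first component at least $m/2$ and second component $O(m/k)$. The true flux and $\sigma$ are therefore both $(1,0)+O(1/k)$. The other sides are treated in the same way, and the boundedly many nodes next to the corners contribute $O(1)$. Summing, we get $\sum|r(U^0)|\le C\log m$.

Consequently every iterate $U$ satisfies

$$[E(U^0)-E(U)]+\sum B(\nabla U,\nabla U^0)=r(U^0)\cdot(U^0-U)\le\eta,\tag{8.1}$$

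where $\eta=C_1m\log^2m$ and $C_1\ge1$ is absolute. Both terms on the left are nonnegative.

Let $Q$ be the set of nodes with $m/4\le i,j\le3m/4$, and identify each with the cell of which it is the apex. On these cells $f(\nabla Y)\le3$. Put $e=U-Y$. By (2.3) and (8.1),

$$\sum_Q\min(|\nabla e|,|\nabla e|^2)\le72\eta.$$

Hence $f(\nabla U)>4$ on at most $72\eta$ cells of $Q$, and $\sum_Q|\nabla e|\le Cm\sqrt\eta$.

Let $\mu$ be the mean of $e$ on $Q$. Joining pairs of nodes by a horizontal and a vertical path gives $\sum_Q|e-\mu|\le Cm\sum_Q|\nabla e|$. Thus, with $R=C_2\sqrt\eta$ for a suitable $C_2\ge15$, at least $99$ percent of the nodes of $Q$ satisfy $|e-\mu|\le R$.

Initially $\mu=S/2$. Both $Y$ and, by uniqueness, $U^*$ change sign when $i$ and $j$ are interchanged, so $\mu$ is also the mean of $U-U^*$ on $Q$. It suffices to bound from below the number of sweeps in which $\mu$ can fall to $S/4$.

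A node surrounded by steep cells can move far at little cost, so we follow a quantity which ignores such nodes. Let $\chi$ equal $0$ on $[0,1/6]$ and $1$ on $[1/5,1]$, and be linear in between. Define

$$Z=\sum_Q\chi\bigl(1/f(\nabla U)\bigr)\exp\bigl(\sqrt{-1}\,e/(10R)\bigr).$$

For large $m$, $Z$ is within $|Q|/5$ of $|Q|\exp(\sqrt{-1}\,\mu/(10R))$. So $|Z|\ge cm^2$, and $Z$ has an argument $\vartheta$ with $|\vartheta-\mu/(10R)|\le1/4$.

Consider one sweep, in which the step at $P$ lowers $E$ by $\Delta_P$, and let $\Delta=\sum\Delta_P\le\eta$. Call a cell of $Q$ *steep* if $f>5$ on it at some moment of the sweep. Since $1/f$ is a component of $\nu$, the step at $P$ changes it by at most $\sqrt{2\Delta_P}$. A cell is altered by only three steps. Hence a steep cell either begins with $f>4$ or has a vertex with $\sqrt{2\Delta_P}\ge1/60$. There are therefore at most $C\eta$ steep cells.

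We estimate the change of each term of $Z$ in each step by

$$|\chi'\exp(\sqrt{-1}\,\tau')-\chi\exp(\sqrt{-1}\,\tau)|\le|\chi'-\chi|+\min(\chi,\chi')\,|\tau'-\tau|.$$

The first term on the right is at most $C\sqrt{\Delta_P}$ and occurs only on steep cells. These terms total at most $C\sqrt{\eta\Delta}$. The second occurs only when the apex $P$ is moved and $f\le6$ on its cell both before and after. In that case (2.3) and (2.4) show that $P$ moves by at most $15\sqrt{\Delta_P}$. These terms total at most $Cm\sqrt\Delta/R$, which is at most $C\sqrt{\eta\Delta}$ because $\eta\ge m$. Thus the sweep changes $Z$ by at most $C\sqrt{\eta\Delta}$.

Some node of $Q$ whose cell is not steep satisfies $|e-\mu|\le R$ both before and after the sweep. It moves by at most $15\sqrt\eta\le R$, so $\mu$ changes by at most $3R$ and $\vartheta$ by less than $1$. As $|Z|\ge cm^2$, the change in $\vartheta$ is then at most $Cm^{-2}\sqrt{\eta\Delta}$.

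By (8.1), the decreases $\Delta$ of all the sweeps have sum at most $\eta$. If $\mu\le S/4$ after $K$ sweeps, Schwarz's inequality gives

$$\frac S{40R}-\frac12\le Cm^{-2}\eta\sqrt K.$$

Since $S/R\to\infty$, we obtain $K\ge cm^4S^2/\eta^3\ge cm^3/\log^4m$, and the proof is complete.

For this problem Theorem 3.2 gives the upper bound $Ch^{-4}\log^3(1/h)$ for the number of sweeps which halve the excess. We have not determined the exact worst-case exponent on the full square.
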